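\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\act}{\mathbf{a}}
\newcommand{\cst}{\mathbf{c}}
\newcommand{\OCT}{\mathcal{O}_{CT}}
\newcommand{\OD}{\mathcal{O}_{d}}
\newcommand{\LL}{\mathcal{L}}

\title{The Exact Value of Mediation in Long Cheap Talk:\\ Binary Actions, Laminar Games and the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare a trusted mediator with long cheap talk in finite games between a fully informed sender and an uninformed receiver. Arieli, Geffner and Tennenholtz proved that, with two actions, a mediator cannot raise the best equilibrium payoff of either player. We determine all long cheap talk outcomes, and hence the value of mediation for every welfare function, in the larger class of \emph{laminar} games. These have any number of actions, but each sender type has at most two utility levels, and the sets of worst actions of any two types are nested or disjoint. For two actions, our description shows that the earlier theorem fails for general monotone welfare functions. Among continuous monotone functions of the realized utilities $u_s$ and $u_r$, it holds exactly for $f(u_s)+c\,u_r$ with $f$ nondecreasing and $c\ge0$. Finally, over all games with nonnegative utilities, at most $n\ge2$ types and at most $k\ge3$ actions, the supremum of the value of mediation is $\min\{n,k\}$ for the receiver and infinite for the sender. One sequence of games approaches both suprema.
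\end{abstract}

\section{Introduction}

An expert can advise a decision maker in a direct conversation or through a trusted intermediary. The intermediary can reproduce any conversation, and can also garble the expert's report in a way that the expert does not control. This paper asks exactly how much that ability is worth.

We work with finite \emph{information transmission games}, in which a sender knows the state and a receiver chooses an action that affects both of them. Following Arieli, Geffner and Tennenholtz~\cite{AGT} (AGT from now on), the \emph{value of mediation} for a nonnegative welfare function $w$ is the best expected welfare of a mediated equilibrium divided by the best expected welfare of a long cheap talk equilibrium. The main theorem of AGT states that this ratio is $1$ if the receiver has two actions and $w$ is monotone in the players' utilities. They give examples in which the ratio exceeds $1$ when either hypothesis is dropped, and they ask for a characterization of the games in which a mediator improves a given welfare function.

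Our first result answers this question for \emph{laminar} games. In such a game each sender type has a set of bad actions, cares only about whether the action falls in that set, and any two of these sets are nested or disjoint. The receiver's utility and the number of actions are arbitrary, and every game with two actions is laminar. We show that every long cheap talk outcome can be obtained by a public lottery followed by a single recommendation, and we list the recommendation schemes that can occur. The value of mediation is then computable in polynomial time for every welfare function.

Our second result makes this explicit for two actions. Long cheap talk adds exactly one restriction to those of mediation: if the receiver has a unique best action under the prior, then every type who strictly prefers that action must get it with certainty. When no type is indifferent, this gives a closed formula for the value of mediation.

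The formula shows that the theorem of AGT needs a correction. Their conclusion is right for the two utilities and their nonnegative linear combinations, but a monotone welfare function can have an infinite value of mediation. Our third result finds the exact scope of the conclusion among continuous monotone functions of the two utilities. It holds if and only if welfare is a nondecreasing function of the sender's utility plus a nonnegative multiple of the receiver's.

Our last result determines the worst case over all games with nonnegative utilities, at most $n\ge2$ types and at most $k\ge3$ actions. A mediator can multiply the receiver's payoff by a factor arbitrarily close to $\min\{n,k\}$, and by no more. In the same equilibrium it can multiply the sender's payoff by an arbitrarily large factor. In the games that we construct, the mediator gives both players almost their ideal payoffs, while no equilibrium conversation has any effect on the action.

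\subsection{Related Literature}

Cheap talk with one message goes back to Crawford and Sobel~\cite{CS}. Forges~\cite{Forges90} and Krishna and Morgan~\cite{KM} showed that further rounds can matter, and Aumann and Hart~\cite{AH} characterized the equilibrium payoffs of unbounded conversations in terms of martingales. Goltsman et al.~\cite{GHPS} compared mediation and conversation in the uniform-quadratic model. The use of a ratio to measure the benefit of a mediator comes from Ashlagi, Monderer and Tennenholtz~\cite{AMT}.

The closest work is AGT~\cite{AGT}. For two actions they characterize the mediated outcomes, and they show in one game that a mediated outcome is out of reach of long cheap talk. That example is an instance of the restriction in our Theorem~\ref{thm:binary}. They also give a cyclic game with three types and three actions in which both players gain from mediation. Our worst-case construction borrows this cyclic pattern, with different payoffs and a different proof. Small games in which noise permits communication that a direct message does not are classical; see Myerson~\cite[Chapter 6]{Myerson91}.

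Babichenko et al.~\cite{BTXZ} showed that a sender-optimal equilibrium with one message is NP-hard to compute in general and easy to compute with two actions. When the sender's utility does not depend on the state, Lipnowski and Ravid~\cite{LR} showed that extra rounds do not raise her best payoff, and Corrao and Dai~\cite{CD} characterized when a mediator helps her. In laminar games preferences may depend on the state, and we describe outcomes as well as payoffs. With three or more players, real-valued messages and messages addressed to groups, Kuwahara~\cite{Kuwahara} showed that conversation implements every mediated outcome. He also gave a two-player game, with private information on both sides, in which no conversation of bounded length does so.

Our proofs use three existing ideas. The first, due to Hart~\cite{Hart} and Aumann and Hart~\cite{AH}, is to adjust the continuation payoffs of the sender's types so that they form a martingale. We carry out this adjustment inside a prescribed convex set, which for laminar games is a simplex. The second is to reweight an equilibrium by a quantity that is uncorrelated with the state, as Corrao and Dai~\cite{CD} do with the sender's payoff. The third is the jointly controlled lottery of Aumann, Maschler and Stearns~\cite{AM}.

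\section{Formal Definitions}

This section fixes the model and records the standard facts that we need.

\subsection{Information Transmission Games}

A game $\Gamma=(T,q,A,u_s,u_r)$ consists of a finite set $T$ of types, a prior $q\in\Delta(T)$ with full support, a finite set $A$ of actions, and utilities $u_s,u_r:T\times A\to\R_{\ge0}$ for the sender (she) and the receiver (he). An \emph{outcome} $\mu$ assigns a distribution $\mu_t\in\Delta(A)$ to each type $t$. For $w:T\times A\to\R$ we write
$$w(\mu)=\sum_{t,a}q_t\,\mu_t(a)\,w(t,a).$$
We denote by $\cst_a$ the outcome in which action $a$ is always played. An action $a$ is a \emph{default} if it maximizes $u_r(\cst_a)$.

\subsection{Games with Communication}

In the \emph{long cheap talk extension} $\Gamma_{CT}$, the sender observes her type $\theta\sim q$ and each player observes a private random seed. The type and the two seeds are independent. In each round $\ell=1,2,\dots$ the players simultaneously send each other finite binary strings. Each message is a measurable function of the earlier messages and of the private data of its author. We write $H_\ell$ for the transcript of the first $\ell$ rounds and $H$ for the infinite transcript. Finally the receiver plays an action $\act$, which is a measurable function of $H$ and his seed. We write $\E_t$ for expectation given $\theta=t$, and $\OCT$ for the set of outcomes of Nash equilibria of $\Gamma_{CT}$.

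Allowing infinitely many rounds, as in~\cite{AH}, only strengthens our impossibility statements, since a conversation that stops can be continued with messages that are ignored. The equilibria that we construct stop after finitely many rounds with probability one, even if one player deviates.

If $a$ is a default then $\cst_a\in\OCT$: the sender says nothing and the receiver ignores her. Also, for any measurable $g$ with values in $[0,1]$ and any $b\in A$, the receiver can deviate by replacing $\act$ with $b$ with probability $g(H,\act)$. Every equilibrium therefore satisfies
\begin{equation}\label{eq:switch}
\E\big[g(H,\act)\,\big(u_r(\theta,\act)-u_r(\theta,b)\big)\big]\ge0 .
\end{equation}

\subsection{The Revelation Principle}

In the \emph{mediator extension} $\Gamma_d$ the players communicate privately with a trusted third party. Let $\OD$ be the set of its Nash equilibrium outcomes. An outcome $\mu$ is \emph{truthful} if
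$$\sum_a\big(\mu_t(a)-\mu_{t'}(a)\big)u_s(t,a)\ge0\qquad\text{for all }t,t'\in T,$$
and \emph{obedient} if
$$\sum_t q_t\,\mu_t(a)\big(u_r(t,a)-u_r(t,b)\big)\ge0\qquad\text{for all }a,b\in A.$$
By the revelation principle (\cite{Myerson82,Forges86}; see also \cite[Propositions 1 and 2]{AGT}), $\OD$ is the set of outcomes that are truthful and obedient, and $\OCT\subseteq\OD$.

\subsection{Welfare and the Value of Mediation}

A \emph{welfare function} is any $w:T\times A\to\R_{\ge0}$. Its \emph{value of mediation} is
$$M^w(\Gamma)=\frac{\max_{\mu\in\OD}w(\mu)}{\sup_{\mu\in\OCT}w(\mu)}.$$
Throughout the paper, $0/0=1$ and $x/0=+\infty$ for $x>0$. As in AGT, $w$ is \emph{monotone} if $w(t,a)\ge w(t',a')$ whenever $u_s(t,a)\ge u_s(t',a')$ and $u_r(t,a)\ge u_r(t',a')$.

\section{Main Results}

We start with the class of games that we solve completely. For each type $t$, let $D_t$ be the set of actions that minimize $u_s(t,\cdot)$.

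\begin{definition}
A game is \emph{laminar} if each function $u_s(t,\cdot)$ takes at most two values and, for all types $t,t'$, the sets $D_t$ and $D_{t'}$ are disjoint or one contains the other.
\end{definition}

An indifferent type has $D_t=A$, so such types are allowed. Every game with two actions is laminar. So is every game, with any number of actions, in which
\begin{itemize}
\item the sender cares only about one yes/no feature of the action, and her type determines which answer she wants; or
\item the actions are ordered, and each type cares only about getting an action at or above her own threshold; or
\item each type objects to one action and is indifferent among the rest.
\end{itemize}

Let $\LL=\{D_t:t\in T\}\cup\{A\}$. For $D\in\LL$, let $E_D$ be the set of obedient outcomes $\mu$ such that
$$\mu_t(D)=1\ \text{ for all }t,\qquad\text{and}\qquad \mu_t(D_t)=0\ \text{ whenever }D_t\subsetneq D.$$
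In these outcomes only actions of $D$ are used, and every type who is not indifferent over $D$ gets a good action. Each $E_D$ is a polytope, possibly empty.

\begin{theorem}\label{thm:laminar}
In every laminar game,
$$\OCT=\operatorname{conv}\Big(\bigcup_{D\in\LL}E_D\Big).$$
Moreover, each outcome in each $E_D$ is induced by an equilibrium with a single message.
\end{theorem}

Since $|\LL|\le|T|+1$, and $\OD$ and the sets $E_D$ are given by explicit linear constraints, we obtain the following.

\begin{corollary}
For every laminar game and every welfare function $w$,
$$M^w(\Gamma)=\frac{\max\{w(\mu):\mu\in\OD\}}{\max\{w(\mu):D\in\LL,\ \mu\in E_D\}}.$$
For rational data, this can be computed in polynomial time from at most $|T|+2$ linear programs.
\end{corollary}

Next let $A=\{0,1\}$, labeled so that $0$ is a default. Let $T^i$ be the set of types who strictly prefer action $i$, and put
$$R_i=\sum_{t\in T^i}q_t\big(u_r(t,1)-u_r(t,0)\big),\qquad W_i=\sum_{t\in T^i}q_t\big(w(t,1)-w(t,0)\big).$$

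\begin{theorem}\label{thm:binary}
Let $\Gamma$ be a game with $A=\{0,1\}$ in which $0$ is a default.
\begin{itemize}
\item[(a)] If $1$ is also a default, then $\OCT=\OD$. Otherwise,
$$\OCT=\{\mu\in\OD:\ \mu_t(0)=1\text{ for all }t\in T^0\}.$$
\item[(b)] Suppose that no type is indifferent, and let $w$ be any welfare function. If $R_0+R_1<0<R_1$, then with $\rho=R_1/|R_0|$,
$$M^w(\Gamma)=\frac{w(\cst_0)+\max\{0,\ W_1,\ W_1+\rho W_0\}}{w(\cst_0)+\max\{0,\ W_1\}},$$
which exceeds $1$ if and only if $\rho W_0>\max\{0,-W_1\}$. For all other values of $R_0$ and $R_1$, we have $M^w(\Gamma)=1$.
\end{itemize}
\end{theorem}

Theorem 1 of AGT asserts that $M^w(\Gamma)=1$ for every game with two actions and every monotone $w$. The next example shows that this is false as stated.

\begin{example}\label{ex:monotone}
There are three equally likely types, and the utilities are
$$\begin{array}{c|cc}u_s&0&1\\\hline t_1&0&1\\t_2&1&0\\t_3&1&0\end{array}
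\qquad\qquad
\begin{array}{c|cc}u_r&0&1\\\hline t_1&0&1\\t_2&3&4\\t_3&3&0\end{array}$$
Let $w=\max\{u_r-3,0\}$, which is monotone and is positive only at $(t_2,1)$.
\end{example}

A mediator can recommend action $1$ always to $t_1$, and with probability $1/2$ to each of $t_2$ and $t_3$. This outcome is truthful and obedient and has welfare $1/6$. The unique default is $0$, so by Theorem~\ref{thm:binary}(a) type $t_2$ never gets action $1$ under long cheap talk. Hence $M^w(\Gamma)=+\infty$. Adding a small constant to $w$ gives strictly positive monotone welfare functions with arbitrarily large values of mediation.

The argument of AGT finds a cheap talk outcome that maximizes both \emph{expected} utilities. The gap is that such an outcome need not maximize the expectation of a monotone function of the \emph{realized} utilities. The following theorem contains their result for nonnegative linear combinations and determines how far it extends.

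\begin{theorem}\label{thm:welfare}
\leavevmode
\begin{itemize}
\item[(a)] If $\Gamma$ has two actions and $w=f(u_s)+c\,u_r$ is a welfare function with $f$ nondecreasing and $c\ge0$, then $M^w(\Gamma)=1$.
\item[(b)] Let $\varphi:[0,1]^2\to\R_{\ge0}$ be continuous and nondecreasing in each coordinate. Suppose that $M^{\varphi(u_s,u_r)}(\Gamma)=1$ for every game with two actions and utilities in $[0,1]$. Then $\varphi(s,r)=f(s)+c\,r$ for some nondecreasing $f$ and some $c\ge0$.
\end{itemize}
\end{theorem}

In particular, even with two actions a mediator can raise the expectation of $\min\{u_s,u_r\}$, and it can raise that of $u_su_r$.

We now turn to arbitrary games. The \emph{ideal payoff} of player $i$ is $\sum_tq_t\max_au_i(t,a)$.

\begin{theorem}\label{thm:worst}
Let $n\ge2$, $k\ge3$ and $N=\min\{n,k\}$. Every game with at most $n$ types and at most $k$ actions satisfies $M^{u_r}(\Gamma)\le N$. Conversely, for every $\varepsilon>0$ there is such a game with $\OCT=\{\cst_0\}$ and an outcome $\mu\in\OD$ that gives each player at least a fraction $1-\varepsilon$ of his or her ideal payoff and satisfies
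$$\frac{u_r(\mu)}{u_r(\cst_0)}>N-\varepsilon\qquad\text{and}\qquad\frac{u_s(\mu)}{u_s(\cst_0)}>\frac1\varepsilon .$$
\end{theorem}

Thus, with no limit on the number of types, the supremum of $M^{u_r}$ is $1$ for two actions and $k$ for $k\ge3$ actions. The supremum of $M^{u_s}$ jumps from $1$ to $+\infty$ at the third action.

\section{Proof of Theorem~\ref{thm:laminar}}

The proof has three steps. We first attach to every equilibrium, in any game, a random vector of \emph{virtual losses} whose expectation does not depend on the sender's type. We then show that in a laminar game this vector can be kept in a simplex with one vertex for each $D\in\LL$. Finally, we use its barycentric coordinates to split the outcome into elements of the sets $E_D$.

Let $J$ be a finite set and let $L:A\to[0,1]^J$. We say that type $t$ \emph{has loss $L_j$} if $u_s(t,\cdot)=\alpha-\beta L_j(\cdot)$ for some $\alpha$ and some $\beta>0$. Inequalities between vectors are coordinatewise.

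\begin{definition}
A set $Z\subseteq[0,1]^J$ is \emph{admissible} for $L$ if the following hold.
\begin{itemize}
\item $Z$ is compact and convex, contains $L(A)$, and is closed under coordinatewise minima.
\item For all $x\le x'$ in $Z$ there is a linear map $K_{x,x'}:\R^J\to\R^J$, Borel in $(x,x')$, with $K_{x,x'}(x')=x$, and with $K_{x,x'}(\xi)\in Z$ and $K_{x,x'}(\xi)\le\xi$ for all $\xi\in Z$.
\end{itemize}
\end{definition}

The cube $[0,1]^J$ is always admissible: let $K_{x,x'}$ multiply coordinate $j$ by $x_j/x'_j$.

\begin{proposition}\label{prop:virtual}
Let $Z$ be admissible for $L$, and fix a Nash equilibrium of $\Gamma_{CT}$. There are $v\in Z$ and a measurable function $z=z(H,\act)$ with values in $Z$ such that
\begin{itemize}
\item[(i)] $z\le L(\act)$;
\item[(ii)] $\E_t[z]=v$ for every type $t$;
\item[(iii)] if type $t$ has loss $L_j$, then $z_j=L_j(\act)$ almost surely given $\theta=t$.
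\end{itemize}
\end{proposition}

\begin{proof}
\emph{Independence.} For a transcript $h$ of length $\ell$, let $\Omega_h$ be the set of receiver seeds with which his strategy produces his messages in $h$ when he receives the sender's messages in $h$. Call $h$ \emph{feasible} if $\Omega_h$ has positive probability. The event $\{H_\ell=h\}$ is the intersection of $\Omega_h$ with an event that depends only on the sender's type and seed. So, given $H_\ell=h$, the receiver's seed is independent of the sender's type and seed, and its law is the original law conditioned on $\Omega_h$. Letting $\ell\to\infty$ and using martingale convergence, his seed is independent of $\theta$ given $H$. Hence $\act$ is independent of $\theta$ given $H$. It follows that the function $\bar L(H)=\E[L(\act)\mid H]$, which we take to have values in $\operatorname{conv}L(A)\subseteq Z$, is also a version of $\E_t[L(\act)\mid H]$ for each $t$.

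\emph{Continuation values.} Let $h$ be feasible, and let the receiver continue from $h$ with his seed conditioned on $\Omega_h$. Let $V_j(h)$ be the infimum of the expectation of $L_j(\act)$ over all ways for the sender to continue from $h$. Then $V(h)\in Z$. Indeed, choose for each $j$ a continuation that is $\varepsilon$-optimal for $L_j$. The resulting expectations of $L(\act)$ lie in $Z$, so their coordinatewise minimum lies in $Z$. This minimum is within $\varepsilon$ of $V(h)$ in each coordinate, and $Z$ is closed.

Let $\pi(\cdot\mid h)$ be the distribution of the receiver's next message. For each message $m_s$ of the sender, put
$$V(h,m_s)=\sum_{m_r}\pi(m_r\mid h)\,V(h,m_s,m_r)\in Z,$$
where the sum is over the support of $\pi(\cdot\mid h)$. The sender can send $m_s$ and then continue almost optimally for any one coordinate, so $V(h)\le V(h,m_s)$.

\emph{A martingale.} Let $v=V(\emptyset)$, and define $\zeta$ on feasible transcripts by $\zeta(\emptyset)=v$ and
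$$\zeta(h,m_s,m_r)=K_{\zeta(h),\,V(h,m_s)}\big(V(h,m_s,m_r)\big).$$
By induction, $\zeta(h)\in Z$ and $\zeta(h)\le V(h)\le V(h,m_s)$, so this is well defined. By linearity, for every $m_s$,
$$\sum_{m_r}\pi(m_r\mid h)\,\zeta(h,m_s,m_r)=K_{\zeta(h),\,V(h,m_s)}\big(V(h,m_s)\big)=\zeta(h).$$
Fix a type $t$ and condition on $\theta=t$. The two messages of a round are independent given the earlier transcript, so $\zeta(H_\ell)$ is a bounded martingale. It converges almost surely to a limit $\zeta_\infty(H)\in Z$ with $\E_t[\zeta_\infty]=v$. The equilibrium behavior of type $t$ is one of the continuations in the definition of $V$, so
$$\zeta(H_\ell)\le V(H_\ell)\le\E_t[L(\act)\mid H_\ell].$$
The right side converges almost surely to $\bar L(H)$. Thus the Borel set of transcripts on which $\zeta_\infty$ exists and is at most $\bar L$ has probability one under every type.

\emph{Conclusion.} On this set define $z=K_{\zeta_\infty(H),\,\bar L(H)}(L(\act))$, and elsewhere let $z=L(\act)$. Then $z\in Z$ and (i) holds. By linearity $\E_t[z\mid H]=\zeta_\infty(H)$ almost surely, which gives (ii). If $t$ has loss $L_j$, her equilibrium strategy minimizes the expectation of $L_j(\act)$. So $\E_t[L_j(\act)]=v_j=\E_t[z_j]$, and together with (i) this gives (iii).
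\end{proof}

Now let $\Gamma$ be laminar. The \emph{children} of $D\in\LL$ are the maximal members of $\LL$ that are properly contained in $D$, and we write $C\prec D$ when $C$ is a child of $D$. The children of $D$ are pairwise disjoint, and $\LL$ forms a tree with root $A$. Take $J=\LL$, and let $L_D$ be the indicator function of $D$. Define
$$\lambda_D(x)=x_D-\sum_{C\prec D}x_C,\qquad 
Z_\LL=\big\{x\in[0,1]^\LL:\ x_A=1,\ \lambda_D(x)\ge0\text{ for all }D\in\LL\big\}.$$
Summing over the subtree below $D$ gives
\begin{equation}\label{eq:subtree}
x_D=\sum_{C\in\LL,\ C\subseteq D}\lambda_C(x).
\end{equation}
In particular, $(\lambda_D(x))_{D\in\LL}$ is a probability vector for every $x\in Z_\LL$.

\begin{lemma}\label{lem:admissible}
The set $Z_\LL$ is admissible for $L$.
\end{lemma}

\begin{proof}
The set is a polytope, and it contains $L(A)$ because the children of $D$ are disjoint subsets of $D$. It is closed under minima because $\sum_{C\prec D}\min\{x_C,x'_C\}\le\min\{x_D,x'_D\}$ for $x,x'\in Z_\LL$.

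Given $x\le x'$ in $Z_\LL$, put
$$\kappa_D=\frac{x_D-\sum_{C\prec D}x_C}{x'_D-\sum_{C\prec D}x_C}\in[0,1].$$
Since $x_A=x'_A=1$ and $0/0=1$, we have $\kappa_A=1$. Define $K=K_{x,x'}$ from the leaves of the tree upward by
$$K(\xi)_D=\kappa_D\,\xi_D+(1-\kappa_D)\sum_{C\prec D}K(\xi)_C .$$
This map is linear in $\xi$ and Borel in $(x,x')$. If $K(x')_C=x_C$ for all $C\prec D$, then the choice of $\kappa_D$ gives $K(x')_D=x_D$. Hence $K(x')=x$.

Let $\xi\in Z_\LL$, and suppose that $0\le K(\xi)_C\le\xi_C$ for all $C\prec D$. Then $\sum_{C\prec D}K(\xi)_C\le\xi_D$, and $K(\xi)_D$ lies between these two numbers. By induction, $0\le K(\xi)\le\xi$ and $\lambda_D(K(\xi))\ge0$ for all $D$. Finally $K(\xi)_A=\xi_A=1$, so $K(\xi)\in Z_\LL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laminar}]
Let $\mu$ be the outcome of an equilibrium of $\Gamma_{CT}$, and take $z$ and $v$ from Proposition~\ref{prop:virtual} with $Z=Z_\LL$. Put $\alpha_D=\lambda_D(v)$. By (ii), $\E_t[\lambda_D(z)]=\alpha_D$ for every type $t$. So whenever $\alpha_D>0$, the formula
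$$\mu^D_t(a)=\frac{1}{\alpha_D}\,\E_t\big[\lambda_D(z)\,\mathbf 1\{\act=a\}\big]$$
defines an outcome. Since $\sum_D\lambda_D(z)=1$, and $\lambda_D(z)=0$ almost surely when $\alpha_D=0$, we have $\mu=\sum_{D:\alpha_D>0}\alpha_D\mu^D$. We check that $\mu^D\in E_D$.
\begin{itemize}
\item Obedience is inequality~\eqref{eq:switch} with $g=\lambda_D(z)\mathbf 1\{\act=a\}$.
\item If $\lambda_D(z)>0$ then $z_D>0$, so $\act\in D$ by (i). Hence $\mu^D_t(D)=1$.
\item Suppose $D_t\subsetneq D$. Then $t$ is not indifferent, so she has loss $L_{D_t}$. By (iii), given $\theta=t$, almost surely $\act\in D_t$ implies $z_{D_t}=1$. By~\eqref{eq:subtree}, the probability vector $\lambda(z)$ is then supported on subsets of $D_t$, so $\lambda_D(z)=0$. Hence $\mu^D_t(D_t)=0$.
\end{itemize}

For the converse, first let $\mu\in E_D$. The sender of type $t$ draws an action from $\mu_t$, announces it, and says nothing else. The receiver plays the announced action if it is in $D$, and a fixed action of $D$ after any other message. By obedience he has no profitable deviation. The sender cannot induce an action outside $D$. If $D_t\supseteq D$ or $D_t\cap D=\emptyset$, she is indifferent over $D$. By laminarity the only other case is $D_t\subsetneq D$, in which she already gets her highest utility. So this is an equilibrium with a single message.

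It remains to implement a finite convex combination of such outcomes. Divide $[0,1]$ into intervals whose lengths are the weights. In each round both players send a fresh uniform bit, and any other message is read as $0$. The sums modulo $2$ are the binary digits of a number in $[0,1]$. As soon as the digits determine the interval that contains this number, the players play the corresponding single-message equilibrium. If that never happens, the receiver plays a fixed action.

If at least one player follows this protocol, the number is uniform and independent of the type, and the interval is determined in finite time almost surely. The sender's prescribed bits reveal nothing about her type. Thus no player can gain during the lottery or after it, and we have an equilibrium with the required outcome.
\end{proof}

\section{Proof of Theorem~\ref{thm:binary}}\label{sec:binary}

We first recall the description of $\OD$ for two actions from \cite[Proposition 5]{AGT}, and then compare it with Theorem~\ref{thm:laminar}. Identify an outcome with the vector $x_t=\mu_t(1)$, and put
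$$d_t=q_t\big(u_r(t,1)-u_r(t,0)\big),\qquad R=\sum_td_t .$$
Since $0$ is a default we have $R\le0$, with equality exactly when $1$ is also a default. Obedience says that $d\cdot x\ge0$ and $d\cdot x\ge R$, so it is equivalent to $d\cdot x\ge0$. Truthfulness says that $x$ attains its maximum at every type in $T^1$ and its minimum at every type in $T^0$.

\emph{Part (a).} The set $E_A$ consists of the obedient outcomes with $x=1$ on $T^1$ and $x=0$ on $T^0$. If $\{a\}\in\LL$, then $E_{\{a\}}$ is $\{\cst_a\}$ when $a$ is a default and is empty otherwise. So if $R<0$, Theorem~\ref{thm:laminar} shows that every outcome in $\OCT$ vanishes on $T^0$. Together with $\OCT\subseteq\OD$, this gives one inclusion in both cases.

For the other inclusion let $x\in\OD$, and if $R<0$ assume that $x$ vanishes on $T^0$. Put $x^+=\max_tx_t$. Put $x^-=\min_tx_t$ if $R=0$, and $x^-=0$ if $R<0$. In both cases $x^-\le x_t\le x^+$ for all $t$, we have $x=x^-$ on $T^0$ and $x=x^+$ on $T^1$, and $x^-R=0$. If $x^+>x^-$, define
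\begin{equation}\label{eq:stretch}
y_t=\frac{x_t-x^-}{x^+-x^-},\qquad\text{so that}\qquad d\cdot y=\frac{d\cdot x-x^-R}{x^+-x^-}.
\end{equation}
Then $d\cdot y\ge0$, so $y\in E_A$. Now
$$x=(1-x^+)\,\cst_0+(x^+-x^-)\,y+x^-\,\cst_1,$$
where the middle term is omitted if $x^+=x^-$. The last weight is positive only if $1$ is a default. So every outcome with positive weight lies in $\OCT$, which is convex by Theorem~\ref{thm:laminar}. Hence $x\in\OCT$.

\emph{Part (b).} Here $R=R_0+R_1$. If $R=0$, part (a) gives $M^w(\Gamma)=1$, so let $R<0$. The mediated outcomes are those equal to $x^+$ on $T^1$ and to $x^-$ on $T^0$, for some $0\le x^-\le x^+\le1$ with
$$x^+R_1+x^-R_0=(x^+-x^-)R_1+x^-R\ge0 .$$
If $R_1\le0$ this forces $x^-=0$, and then $\OCT=\OD$ by part (a). If $R_1>0$, then $T^0$ and $T^1$ are nonempty, $\rho\in(0,1)$, and the inequality reads $x^-\le\rho x^+$. In the coordinates $(x^+,x^-)$, the set $\OD$ is then the triangle with vertices $(0,0)$, $(1,0)$ and $(1,\rho)$. By part (a), $\OCT$ is the side that joins the first two vertices. Expected welfare is $w(\cst_0)+x^+W_1+x^-W_0$, and evaluating it at the vertices gives the formula. \qed

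\section{Proof of Theorem~\ref{thm:welfare}}

For the first part we improve every mediated outcome that is not a cheap talk outcome. For the second we combine Theorem~\ref{thm:binary}(b) with a separation argument. We keep the notation of Section~\ref{sec:binary}.

\emph{Part (a).} Let $x\in\OD\setminus\OCT$, and let $x^+$ and $x^-$ be its maximum and minimum. By Theorem~\ref{thm:binary}(a), $R<0$ and $x^->0$. Then $x$ is not constant, since otherwise $d\cdot x=x^-R<0$. The outcome $y$ in~\eqref{eq:stretch} satisfies $d\cdot y\ge d\cdot x\ge0$. So $y\in E_A\subseteq\OCT$ and $u_r(y)\ge u_r(x)$. Under $y$ every type gets a best action with certainty, so $y$ also maximizes the expectation of $f(u_s)$. Hence $w(y)\ge w(x)$, and $M^w(\Gamma)=1$.

\emph{Part (b).} Let
$$S=\big\{\big(r'-r,\ \varphi(s',r')-\varphi(s,r)\big):\ s,r,s',r'\in[0,1],\ s'<s\big\}.$$
A point of $S$ describes a type in $T^0$ with utilities $(s,r)$ under action $0$ and $(s',r')$ under action $1$. We claim that $\operatorname{conv}S$ does not meet the quadrant $Q=\{(\alpha,\beta):\alpha<0<\beta\}$.

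Suppose that $(\alpha,\beta)\in Q$ is a convex combination of points of $S$ with positive weights. Form a game with one type for each of these points, with probabilities equal to $1-\eta$ times the weights. Add a type of probability $\eta$ with utilities $(0,0)$ under action $0$ and $(1,1)$ under action $1$. For $w=\varphi(u_s,u_r)$ we get
$$R_0=(1-\eta)\alpha,\qquad R_1=\eta,\qquad W_0=(1-\eta)\beta>0,\qquad W_1\ge0 .$$
For small $\eta>0$ we have $R_0+R_1<0<R_1$, so $M^w(\Gamma)>1$ by Theorem~\ref{thm:binary}(b). This contradicts the hypothesis and proves the claim.

Separate the disjoint convex sets $\operatorname{conv}S$ and $Q$. Since $Q$ is a cone, we obtain $c_1,c_2\ge0$, not both zero, with $c_2\beta\le c_1\alpha$ for all $(\alpha,\beta)\in S$. As $S$ contains points with $\alpha<0$, we must have $c_2>0$. Put $c=c_1/c_2$ and $\psi(s,r)=\varphi(s,r)-cr$. Then $\psi(s',r')\le\psi(s,r)$ for all $r,r'$ and all $s'<s$. By continuity the same holds when $s'=s$. So $\psi$ does not depend on $r$ and is nondecreasing in $s$. \qed

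\section{Proof of Theorem~\ref{thm:worst}}

The upper bound is short. Choose for each type $t$ an action $b(t)$ that maximizes $u_r(t,\cdot)$, and let $B$ be the set of chosen actions. Then $|B|\le N$. Since $u_r\ge0$, every outcome $\mu$ satisfies
$$u_r(\mu)\le\sum_tq_t\,u_r(t,b(t))\le\sum_{a\in B}u_r(\cst_a)\le N\max_a u_r(\cst_a).$$
The last maximum is attained in $\OCT$, so $M^{u_r}(\Gamma)\le N$.

For the lower bound we use one family of games for $N=2$ and another for $N\ge3$. In both, the mediator adds a small amount of noise. Proposition~\ref{prop:virtual}, with $Z$ a cube, shows that no conversation can replace that noise.

\subsection{The Case $N=2$}

\begin{example}\label{ex:two}
Let $0<\delta\le1/2$. There are two equally likely types, and the utilities are
$$\begin{array}{c|ccc}u_s&0&1&2\\\hline t_0&\delta&0&\delta\\t_1&\delta&1&0\end{array}
\qquad\qquad
\begin{array}{c|ccc}u_r&0&1&2\\\hline t_0&1+2\delta&\delta&0\\t_1&0&1&1+\delta^2\end{array}$$
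Let $\mu_{t_0}=(1-\delta,\delta,0)$ and $\mu_{t_1}=(0,1,0)$.
\end{example}

\begin{proposition}\label{prop:two}
In Example~\ref{ex:two}, $\mu\in\OD$ and $\OCT=\{\cst_0\}$.
\end{proposition}

\begin{proof}
Type $t_1$ gets her best action, and type $t_0$ would get $0$ by lying, so $\mu$ is truthful. Recommendation $0$ reveals $t_0$, for whom action $0$ is the receiver's best. After recommendation $1$, the receiver's payoffs from the three actions are proportional to $\delta(1+2\delta)\le1$, $1+\delta^2$ and $1+\delta^2$. So $\mu$ is obedient.

Let $\nu$ be the outcome of an equilibrium of $\Gamma_{CT}$. Apply Proposition~\ref{prop:virtual} with $Z=[0,1]$ and with $L$ the indicator of action $1$, which is the loss of $t_0$. Since $z=0$ unless $\act=1$, inequality~\eqref{eq:switch} with $g=z$ and $b=0$ gives
$$0\le v\,\big(u_r(\cst_1)-u_r(\cst_0)\big)=-v\delta/2 .$$
Thus $v=0$, and $\nu_{t_0}(1)=0$ by (ii) and (iii). Action $1$ can then be played only at $t_1$, where the receiver strictly prefers action $2$. By obedience it is never played.

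Truthfulness for $t_1$ now gives $\nu_{t_1}(2)\le\nu_{t_0}(2)$. Obedience for action $2$ against action $0$ gives $(1+\delta^2)\nu_{t_1}(2)\ge(1+2\delta)\nu_{t_0}(2)$. So both probabilities vanish and $\nu=\cst_0$. Finally, $\cst_0\in\OCT$ because $0$ is a default.
\end{proof}

As $\delta\to0$, both $u_r(\mu)$ and the receiver's ideal payoff tend to $1$, while $u_r(\cst_0)\to1/2$. Both $u_s(\mu)$ and the sender's ideal payoff tend to $1/2$, while $u_s(\cst_0)=\delta$. This proves the theorem for $N=2$.

\subsection{The Case $N\ge3$}

\begin{example}\label{ex:guess}
Let $T=A=\{0,\dots,N-1\}$, and let $u_r(t,a)$ be $1$ if $a=t$ and $0$ otherwise. Let $q$ be any prior with full support such that $q_0>q_t$ for all $t\ne0$ and $q_1\ge q_2$. Fix $0<\delta\le\min_tq_t/(4N)$. Define losses $L_t$ and an outcome $\mu$ by the following tables, in which $j$ stands for any index with $3\le j<N$ and all entries not shown are $0$:
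$$\begin{array}{c|cccc}
&0&1&2&j\\\hline
L_0&\delta&0&1&0\\
L_1&1&\delta&0&0\\
L_2&0&1&\delta&0\\
L_j&1/j&j/N&1&\delta/N^2
\end{array}
\qquad
\begin{array}{c|cccc}
&0&1&2&j\\\hline
\mu_0&1-\delta&\delta&0&0\\
\mu_1&0&1-\delta&\delta&0\\
\mu_2&\delta&0&1-\delta&0\\
\mu_j&j\delta&N\delta/j&\delta&1-\delta_j
\end{array}$$
Here $\delta_j=(j+N/j+1)\delta\le2N\delta$. The sender's utility is $u_s(1,\cdot)=1-L_1$ and $u_s(t,\cdot)=\delta(1-L_t)$ for $t\ne1$.
\end{example}

The receiver wants to guess the type, and each type slightly dislikes being guessed correctly. The mediator deters each tempting lie with a small chance of an action that the liar strongly dislikes.

\begin{proposition}\label{prop:mediated}
In Example~\ref{ex:guess}, $\mu\in\OD$. Moreover $u_r(\mu)\ge1-2N\delta$, and the expected loss of each type under $\mu$ is at most $4\delta$.
\end{proposition}

\begin{proof}
We have $\mu_t(t)\ge1-2N\delta\ge1/2$ for every $t$, which gives the bound on $u_r(\mu)$. For $t\ne a$ we get $q_t\mu_t(a)\le2N\delta\le q_a/2\le q_a\mu_a(a)$, which is obedience.

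A truthful type $t\in\{0,1,2\}$ has expected loss $\delta(1-\delta)$. Every other report leads with probability at least $\delta$ to the action on which her loss is $1$. So she does not gain by lying.

A truthful type $j\ge3$ has expected loss at most $3\delta+\delta/N^2$. If she reports $i\ge3$ with $i\ne j$, her expected loss is
$$\delta\Big(\frac ij+\frac ji+1\Big)=3\delta+\delta\,\frac{(i-j)^2}{ij}\ge3\delta+\frac{\delta}{N^2}.$$
If she reports $i\le2$, the action lies in $\{0,1,2\}$ and her loss is at least $1/N\ge4\delta$. So $\mu$ is truthful.
\end{proof}

The main step is to show that long cheap talk cannot use actions $1$ and $2$, even with small probability. We do this with a bilinear function of the receiver's belief and the virtual losses, which is nonnegative almost surely but has nonpositive expectation.

\begin{lemma}\label{lem:cycle}
In every Nash equilibrium of the long cheap talk extension of Example~\ref{ex:guess}, actions $1$ and $2$ are played with probability zero.
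\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:virtual} to $L=(L_0,L_1,L_2)$ and $Z=[0,1]^3$. Let $p_t=\Pr[\theta=t\mid H,\act]$. By~\eqref{eq:switch}, almost surely $p_\act=\max_tp_t>0$. Since $z$ is a function of $(H,\act)$, properties (i) and (iii) show that almost surely, for $i\in\{0,1,2\}$,
\begin{equation}\label{eq:tight}
0\le z_i\le L_i(\act),\qquad\text{and}\qquad z_i=L_i(\act)\ \text{ if }p_i>0 .
\end{equation}
Property (ii) gives $\E[p_tz_i]=q_tv_i$ for all $t$ and $i$. Define
$$\gamma=\frac{q_0-q_1}{q_0-q_2}\in(0,1],\qquad G(p)=(1-\gamma)p_0+\gamma p_2-p_1,$$
so that $G(q)=0$, and let
$$F=\delta\,(z_0-\delta z_1)\,G(p)+z_2\,(p_1-p_0).$$
Since $F$ is bilinear in $(p,z)$,
\begin{equation}\label{eq:mean}
\E[F]=\delta(v_0-\delta v_1)G(q)+v_2(q_1-q_0)=-v_2(q_0-q_1).
\end{equation}
We use~\eqref{eq:tight} to show that $F\ge0$ almost surely.
\begin{itemize}
\item \textbf{Case $\act=0$.} Here $z_0=\delta$ and $z_2=0$, so $F=\delta^2(1-z_1)G(p)$. If $p_1>0$, then $z_1=1$ and $F=0$. If $p_1=0$, then $G(p)\ge0$ and $F\ge0$.
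\item \textbf{Case $\act=1$.} Here $z_1=\delta$ and $z_0=0$, so $F=-\delta^3G(p)+z_2(p_1-p_0)$. Both terms are nonnegative because $p_1$ is the largest coordinate of $p$.
\item \textbf{Case $\act=2$.} Here $z_2=\delta$ and $z_1=0$, so $F=\delta\,(z_0G(p)+p_1-p_0)$. If $p_0>0$, then $z_0=1$ and $F=\delta\gamma(p_2-p_0)\ge0$. If $p_0=0$, then $F=\delta\,(z_0\gamma p_2+(1-z_0)p_1)\ge0$.
\item \textbf{Case $\act\ge3$.} Here $z=0$ and $F=0$.
\end{itemize}
As $q_0>q_1$, equation~\eqref{eq:mean} now forces $v_2=0$ and $\E[F]=0$. Hence $z_2=0$ and $F=0$ almost surely.

This excludes $\act=2$, where $z_2=\delta$. If $\act=1$, then $z_2=0<1=L_2(1)$ implies $p_2=0$ by~\eqref{eq:tight}. Then $G(p)\le-\gamma p_1<0$, so $F>0$. This excludes $\act=1$ as well.
\end{proof}

\begin{proposition}\label{prop:babbling}
In Example~\ref{ex:guess}, $\OCT=\{\cst_0\}$.
\end{proposition}

\begin{proof}
Since $0$ is a default, $\cst_0\in\OCT$. Let $\nu\in\OCT$. It is truthful and obedient, and by Lemma~\ref{lem:cycle} it never uses actions $1$ and $2$. Fix $j\ge3$. Type $0$ does not gain by reporting $j$, so $\nu_0(0)\le\nu_j(0)$. Type $j$ does not gain by reporting $0$, so
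$$\frac1j\,\nu_j(0)+\frac{\delta}{N^2}\,\nu_j(j)\le\frac1j\,\nu_0(0)+\frac{\delta}{N^2}\,\nu_0(j).$$
Together these give $\nu_j(j)\le\nu_0(j)$. Obedience requires $q_j\nu_j(j)\ge q_t\nu_t(j)$ for every $t$. Taking $t=0$ and using $q_0>q_j$, we get $\nu_j(j)=0$. The same inequalities then give $\nu_t(j)=0$ for every $t$. Hence only action $0$ is played.
\end{proof}

To finish, choose $q$ close enough to uniform that $1/q_0>N-\varepsilon$, and then let $\delta\to0$. By Proposition~\ref{prop:mediated}, $\mu$ gives the receiver at least a fraction $1-2N\delta$ of his ideal payoff, and the sender at least a fraction $1-4\delta$ of hers. Under $\cst_0$ the receiver gets $q_0$ and type $1$ gets $0$, so $0<u_s(\cst_0)\le\delta$. Therefore
$$\frac{u_r(\mu)}{u_r(\cst_0)}\ge\frac{1-2N\delta}{q_0}\qquad\text{and}\qquad\frac{u_s(\mu)}{u_s(\cst_0)}\ge\frac{q_1(1-4\delta)}{\delta}.$$
For small $\delta$, these bounds and Proposition~\ref{prop:babbling} prove Theorem~\ref{thm:worst}. \qed

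\section{Conclusion and Further Work}

In laminar games, a conversation of any length achieves exactly what a lottery followed by one recommendation achieves, and the value of mediation reduces to linear programming. With two actions, the only extra power of a mediator is to withhold the receiver's unique default from types who want it. This never raises either player's best expected payoff, but it can raise the expectation of a monotone function of their realized utilities. Once a third action is available, the gap can be almost the whole distance between no communication and the ideal payoffs of both players.

We have not characterized the value of mediation game by game outside the laminar class. A natural next case is that of senders with two utility levels and arbitrary sets of bad actions, where our simplex is no longer available. It would also be interesting to find the worst-case value of mediation for the receiver among laminar games with $k$ actions.

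\end{document}
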